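# When is the asymptotic null distribution of a likelihood ratio test a mixture of chi-square distributions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio tests at boundary points are commonly referred to a mixture of chi-square distributions. Han and Chang showed that the mixture used for multivariate genetic linkage is wrong, and traced the error to the shape of the parameter space. Here we determine which shapes allow a mixture. For nested hypotheses with semialgebraic approximating cones, the limit is a mixture for every information matrix if and only if the cones belong to one of two families. In the first, both cones are convex and a linear space lies between them. In the second, the null cone lies in a convex cone and contains its boundary, and the alternative adds the exterior. It follows that only three kinds of limit can be free of the information matrix: a chi-square distribution, a 1:1 mixture and a 1:2:1 mixture. We also prove that the test for linkage under complete pleiotropy has no mixture limit for any number of traits greater than one and any nonsingular information matrix.

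## 1. Introduction and main results

The likelihood ratio test of a single variance component is usually referred to the mixture $\frac12\chi_0^2+\frac12\chi_1^2$ (Self and Liang, 1987). For linkage to $k$ traits, a mixture with binomial weights was used by analogy (Amos *and others*, 2001). Han and Chang (2008) showed that this fails under complete pleiotropy. Their simulations and geometric arguments indicated that the chi-square components are wrong as well as the weights.

This raises the general question of when a mixture can be used. The classical theory gives sufficient conditions (Wilks, 1938; Chernoff, 1954; Kudô, 1963; Shapiro, 1985, 1988). Failures have been found in individual models, with nuisance parameters on the boundary (Self and Liang, 1987; Kopylev and Sinha, 2011) and at singular points (Drton, 2009). We know of no earlier converse to the classical theory, and our purpose is to prove one.

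A *cone* will be a closed subset of $\mathbb R^d$ that contains $0$ and is invariant under multiplication by positive numbers. It need not be convex. Suppose the null and alternative parameter spaces are approximated at the true value by cones $C_0\subset C_1$, and the Fisher information $I$ is positive definite. Under the usual regularity conditions, the test statistic converges in distribution to

$$T=\min_{\theta\in C_0}(Z-\theta)^{\mathsf T}I(Z-\theta)-\min_{\theta\in C_1}(Z-\theta)^{\mathsf T}I(Z-\theta),\qquad Z\sim N(0,I^{-1}). \tag{1}$$

We call $T$ a *mixture* if its distribution is a finite sum $\sum_j w_j\chi_j^2$, where $\chi_0^2$ is the point mass at zero. The weights may depend on $I$.

Every positive definite $I$ occurs in a Gaussian location model with the given constraints. A rule that derives a mixture from the constraints alone must therefore hold for every $I$. Our main result lists all such rules.

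**Theorem 1.** *Let $C_0\subsetneq C_1$ be cones, with $C_1$ semialgebraic. Then $T$ is a mixture for every positive definite $I$ if and only if the pair is of one of the following types.*

* *Type 1. Both cones are convex, and $C_1$ contains the linear span of $C_0$.*
* *Type 2. There is a convex cone $K$, different from its span $S$, such that*
$$\partial K\subset C_0\subset K,\qquad C_1=C_0\cup(S\setminus K).$$
*Here $\partial K$ is the boundary relative to $S$.*

*The assumption that $C_1$ is semialgebraic can be dropped if $C_0$ is nonconvex, is $\{0\}$, or has the same span as $C_1$.*

A set is semialgebraic if it is described by finitely many polynomial equations and inequalities. Parameter spaces of this kind have approximating cones of the same kind (Drton, 2009). In particular, a test of a point against an arbitrary cone has a mixture limit for every $I$ exactly when the cone is convex.

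The next result identifies the limits that can be tabulated without knowing $I$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose the distribution of $T$ does not depend on $I$. Then for some integer $m\ge0$ it is one of*
$$\chi_m^2,\qquad \tfrac12\chi_m^2+\tfrac12\chi_{m+1}^2,\qquad \tfrac14\chi_m^2+\tfrac12\chi_{m+1}^2+\tfrac14\chi_{m+2}^2 .$$
*The third occurs only when each of $C_0$ and $C_1$ is a half-space of its own span.*

For a class of cones that includes the linkage problem, the mixture fails at every information matrix.

**Theorem 3.** *Let $C_0=\{0\}$. Suppose the unit vectors of $C_1$ form a compact smooth manifold without boundary, which has more than one point and lies in an open hemisphere. Then $T$ is not a mixture for any positive definite $I$. This applies to the complete pleiotropy model for every $k\ge2$.*

## 2. Background

### 2.1. *Variance components linkage models*

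In the model studied by Han and Chang, the $k$ traits of an individual have covariance matrix $A+G+E$. The three terms describe the major gene, the polygenic background and the environment. Two siblings who share a proportion $\pi$ of their alleles at the locus have cross-covariance $\pi A+\frac12G$. The null hypothesis is $A=0$, and complete pleiotropy restricts the alternative to $A=aa^{\mathsf T}$ with $a\in\mathbb R^k$.

If $G$ and $E$ are positive definite, their parameters vary freely in both approximating cones. They can then be removed by passing to the efficient information. This leaves (1) with $d=k(k+1)/2$, $C_0=\{0\}$ and $C_1=\{aa^{\mathsf T}:a\in\mathbb R^k\}$.

### 2.2. *Cones and chi-square mixtures*

We regard $I$ as an inner product. Lengths, angles and distances refer to it, as does the polar cone
$$C^\circ=\{z:\langle z,c\rangle\le0\text{ for all }c\in C\}.$$
Thus $Z$ is standard Gaussian and $T=\operatorname{dist}^2(Z,C_0)-\operatorname{dist}^2(Z,C_1)$. If both cones lie in a subspace, we may replace $\mathbb R^d$ by that subspace.

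The classical theorem states that if $K$ is a convex cone, then $\operatorname{dist}^2(Z,K)$ and $|Z|^2-\operatorname{dist}^2(Z,K)$ are mixtures (Shapiro, 1985, 1988).

Let $g$ be the function $\operatorname{dist}^2(\cdot,C_0)-\operatorname{dist}^2(\cdot,C_1)$ on the unit sphere. It is continuous, takes values in $[0,1]$, and is positive on $C_1\setminus C_0$. It equals $1$ exactly on $C_1\cap C_0^\circ$. We treat $g$ as a random variable under the uniform distribution on the sphere. Since the length and direction of $Z$ are independent,

$$\phi(x):=\mathbb E\exp\{-\tfrac12(x^{-2}-1)T\}=\mathbb E\,(1-g+gx^{-2})^{-d/2},\qquad x>0. \tag{2}$$

This form of the Laplace transform is used for convex cones by McCoy and Tropp (2014). It sends $\chi_j^2$ to $x^j$, so the transform of a mixture is a polynomial.

The geometric results closest to ours concern the volume of the parallel sets of a compact set in Euclidean space. Heveling *and others* (2004) proved that a polynomial parallel volume forces convexity in the plane, but not in higher dimensions. Hug *and others* (2006) obtained characterizations of convexity by replacing the ball with other bodies. Our idea of varying the inner product is related to theirs. Those papers treat a single set, whereas (1) involves two nested cones. Recent statistical work studies particular limits, including those with boundary nuisance parameters (Bertinelli Salucci, 2026) and rank constraints (Concordet, 2026).

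## 3. Examples

### 3.1. *The two types give mixtures*

For Type 1, let $S$ be the span of $C_0$. Convexity gives $C_1=S+K_1$ with $K_1=C_1\cap S^\perp$. Writing $Z=Z_S+Z_\perp$, we have

$$T=\operatorname{dist}^2(Z_S,C_0)+\{|Z_\perp|^2-\operatorname{dist}^2(Z_\perp,K_1)\}. \tag{3}$$

The two terms are independent mixtures, so their sum is a mixture.

For Type 2, we may assume $S=\mathbb R^d$. If $Z\notin K$, then $Z\in C_1$, and the point of $K$ nearest to $Z$ lies in $\partial K\subset C_0$. If $Z\in K$, a segment from $Z$ to any point outside $K$ meets $\partial K$, so $Z$ has the same distance from $C_0$ as from $C_1$. In both cases

$$T=\operatorname{dist}^2(Z,K), \tag{4}$$

which is a mixture. This proves sufficiency in Theorem 1.

An example of Type 2 is the test of $\min_i\theta_i=0$ against $\min_i\theta_i\le0$, in which neither cone is convex when $d\ge2$. The null cone can be enlarged by any cone inside $K$ without affecting $T$, provided the alternative is enlarged with it.

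### 3.2. *The role of the information matrix*

Theorem 1 becomes false if we require a mixture at only one $I$, or only on an open set of matrices.

First take $\mathbb C^4=\mathbb R^8$ with its usual inner product, and let
$$C_0=\{z_2=z_3=z_4=0\},\qquad C_1=\{z_1z_2=0,\ z_3z_4=0\}.$$
Then $T=(X_2-X_1)_++\max(X_3,X_4)$, where the $X_i$ are independent $\chi_2^2$ variables. By the lack of memory of the exponential distribution, the two terms have transforms $(1+x^2)/2$ and $2x^4/(1+x^2)$. Hence $T$ is exactly $\chi_4^2$, although $C_1$ is singular and the dimensions of the cones differ by $2$.

Next let $C_1$ be a planar sector of angle $\alpha<\pi$, and let $C_0$ be one of its edges. This is case 8 of Self and Liang (1987). If $\alpha\ge\pi/2$, then $g$ equals $1$ on an arc of length $\alpha-\pi/2$. It follows a squared cosine on each of the two adjacent quarter circles, and vanishes elsewhere. So $T$ is a mixture for an open set of information matrices, although the pair is of neither type.

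## 4. Geometric arguments

We now prove necessity in Theorem 1. It is convenient to use a slightly weaker hypothesis, which is preserved when the dimension is reduced.

### 4.1. *Rational pairs*

Call a pair $C_0\subset C_1$ *rational* if there is an integer $N\ge0$ such that $(1+x)^N\phi(x)$ is a polynomial for every $I$. A pair that always gives a mixture is rational with $N=0$.

By (2), $\phi(x)\le\max(1,x^d)$, so the polynomial has degree at most $N+d$. The transforms of a rational pair therefore lie in one finite-dimensional space of functions. This space is closed under pointwise limits, and within it pointwise convergence implies convergence of the coefficients. The transform of $|Z|^2-T$ is

$$\psi(x)=x^d\phi(1/x), \tag{5}$$

and it lies in the same space.

The following lemma says that, for a rational pair, the distribution of $g$ is determined by its restriction to a neighborhood of $1$.

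**Lemma 1.** *Let $\mu$ be a finite signed measure on $[0,1]$ that has total mass zero and vanishes near $1$. Suppose*
$$F(x)=\int(1-t+tx^{-2})^{-d/2}\,d\mu(t)$$
*becomes a polynomial when multiplied by a power of $1+x$. Then $\mu=0$.*

*Proof.* For large $x$, $F(x)$ is a convergent power series in $x^{-2}$. The rational function $F$ is therefore even and bounded at infinity. Its only possible pole is at $-1$, and evenness excludes this. Hence $F$ is constant, with value $F(1)=0$. Expanding in powers of $x^{-2}-1$ shows that all moments of $\mu$ vanish. ∎

**Lemma 2.** *If the pair is rational and $C_0\ne C_1$, then $C_1\cap C_0^\circ\ne\{0\}$ for every $I$.*

*Proof.* Otherwise $\max g<1$. Lemma 1, applied to the distribution of $g$ minus the point mass at $0$, gives $g\equiv0$. But $g>0$ on $C_1\setminus C_0$. ∎

### 4.2. *Projections and sections*

Call a nonzero vector $v$ *regular* if neither $v$ nor $-v$ lies on the boundary, in $\mathbb R^d$, of $C_0$ or $C_1$. Regular vectors form a dense open set. Given $v$ and a hyperplane $H$ through the origin that does not contain $v$, write $z=sv+y$ with $y\in H$, and put $Pz=y$. All hyperplanes below pass through the origin.

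**Lemma 3.** *Let $(C_0,C_1)$ be rational.*

*(a) If $v$ is regular, then $(PC_0,PC_1)$ is a rational pair of cones in $H$.*

*(b) For a dense set of hyperplanes $H$, the pair $(C_0\cap H,C_1\cap H)$ is rational.*

*Proof.* Say that cones converge if their distance functions converge pointwise. Applying an invertible linear map to both cones is equivalent to changing $I$. By (2) and bounded convergence, a limit of linear images of a rational pair is therefore rational.

Suppose such a limit has the form $(R_0\times D_0,R_1\times D_1)$, where $R_0\subset R_1$ are cones in $\mathbb R$. For a product inner product, its transform is

$$\rho(x)\,\phi_{(D_0,D_1)}(x),\qquad \rho(x)\in\{1,\ (1+x)/2,\ x\}. \tag{6}$$

Since $\phi_{(D_0,D_1)}$ is bounded near $0$, it follows that $(D_0,D_1)$ is rational. It remains to find suitable limits. Let $C$ denote either cone.

(a) Apply $(s,y)\mapsto(\varepsilon s,y)$ and let $\varepsilon\to0$. If neither of $\pm v$ is in $C$, then $|s|\le c|y|$ on $C$ for some $c$. In this case $PC$ is closed and the limit is $\{0\}\times PC$. If exactly one of $\pm v$ is in $C$, it is an interior point. Then $PC=H$, and the limit is a half-line times $H$. If both are in $C$, then $PC=H$ and the limit is $\mathbb R\times H$.

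(b) The map sending $H$ to the intersection of $C\cap H$ with the closed unit ball is upper semicontinuous. By Fort (1951), an upper semicontinuous map with compact values in a metric space is continuous on a residual set. Fix $H$ at which the maps for both cones are continuous. Apply $(s,y)\mapsto(s/\varepsilon,y)$ and let $\varepsilon\to0$.

If $C\cap H=\{0\}$, then $|y|\le c|s|$ on $C$, and the limit is $R\times\{0\}$ for a cone $R\subset\mathbb R$.

Otherwise the limit is $\mathbb R\times(C\cap H)$. Indeed, every cluster point belongs to this set. Conversely, fix $s_0\in\mathbb R$ and $0\ne y_0\in C\cap H$. The hyperplanes
$$H_\varepsilon=\{(s,y):s=\varepsilon s_0\langle y,y_0\rangle/|y_0|^2\}$$
converge to $H$. By continuity, there are points of $C\cap H_\varepsilon$ converging to $(0,y_0)$. Their images converge to $(s_0,y_0)$. The points $(s_0,0)$ are obtained by taking the closure. ∎

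### 4.3. *Null cones that span the space*

**Proposition 1.** *If $(C_0,C_1)$ is rational, $C_0\ne C_1$, and $C_0$ spans $\mathbb R^d$, then the pair is of Type 2, with $K$ the closed convex hull of $C_0$.*

*Proof.* The cone $K$ has interior points and $K^\circ=C_0^\circ$. By Lemma 2, $K\ne\mathbb R^d$.

*STEP 1: $-K\subset C_1$.* Fix $v\in\operatorname{int}K$, and use the inner products given by
$$|z|_\varepsilon^2=\varepsilon^2s^2+|y|^2. \tag{7}$$
For some $c>0$, $K$ contains $\{s\ge c|y|\}$. Hence the polar of $K$ for (7) is contained in $\{s\le0,\ |y|\le c\varepsilon^2|s|\}$. By Lemma 2 this set contains a nonzero point of $C_1$ for every $\varepsilon$. Letting $\varepsilon\to0$ gives $-v\in C_1$.

*STEP 2: $\partial K\subset C_0$.* Suppose $p\in\partial K\setminus C_0$. Take an open ball about $p$ that misses $C_0$, and a regular $v\in\operatorname{int}K$ in that ball.

The line $p+sv$ misses $C_0$. For $s<0$ it lies outside $K$, and for $s\ge0$ its points are positive multiples of points of the segment $[p,v]$. Thus $PC_0\ne H$. On the other hand, $PC_1=H$ by Step 1. Since $v\in\operatorname{int}K$, the closed convex hull of $PC_0$ is $H$, so its polar is $\{0\}$. This contradicts Lemmas 2 and 3(a).

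*STEP 3: $C_1\cap K=C_0$.* Fix any $v\in\operatorname{int}K$ and use (7) again. Let $g^*=\operatorname{dist}^2(\cdot,K)$ on the unit sphere. This is the function associated with the pair $(K,\mathbb R^d)$, which gives a mixture. By Step 2,
$$g=g^*-\operatorname{dist}^2(\cdot,C_1)\quad\text{outside }K. \tag{8}$$

The cone $K$ contains a circular cone about $v$ whose half-angle tends to $\pi/2$ as $\varepsilon\to0$. For small $\varepsilon$, the set $\{g^*\ge\frac12\}$ therefore lies in $-K$. By Step 1 and (8), $g=g^*$ on this set. On $K$ we have $g^*=0$, and $\max_K g<1$ because $K\cap K^\circ=\{0\}$.

The distributions of $g$ and $g^*$ thus agree near $1$, and by Lemma 1 they coincide. Comparing the probabilities of exceeding $\frac12$ shows that $g\le\frac12$ on $\operatorname{int}K$.

Suppose $v\in C_1\setminus C_0$. Neither of $\pm v$ is in $C_0$, so the angle between $v$ and $C_0$ tends to $\pi/2$. Then $g(v/|v|_\varepsilon)\to1$, a contradiction. Together with Step 2, this proves the claim.

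*STEP 4.* The segment argument of Section 3.1 now gives $g=0$ on $K$. By (8), $g\le g^*$ everywhere. For small $\varepsilon$ these continuous functions have the same distribution, so they are equal. Hence $C_1$ contains the complement of $K$. ∎

**Corollary 1.** *If $(\{0\},C)$ is rational, then $C$ is convex.*

*Proof.* We may assume that $C$ spans $\mathbb R^d$. By (5), the pair $(C,\mathbb R^d)$ is rational. Either $C=\mathbb R^d$, or Proposition 1 gives $C=\mathbb R^d\cap K=K$. ∎

### 4.4. *Nonconvex null cones*

**Proposition 2.** *If $(C_0,C_1)$ is rational, $C_0\ne C_1$, and $C_0$ is not convex, then the pair is of Type 2.*

*Proof.* Let $S$ be the span of $C_0$. By Proposition 1, it suffices to show that $C_1\subset S$. Suppose $b\in C_1\setminus S$.

If $\dim S\le d-2$, project along a regular vector onto a hyperplane containing $S$ and $b$. This leaves $C_0$ and $b$ unchanged, and the new pair is rational. Repeating this, we may assume $\dim S=d-1$.

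Let $K$ be the closed convex hull of $C_0$. Since $C_0$ is closed and differs from $K$, there is a point $q\notin C_0$ in the relative interior of $K$. Project onto $S$ along a regular vector close to $b-q$. Then $PC_0=C_0$, and $Pb$ is close to $q$. So $PC_1\cap K\ne C_0$, which contradicts Proposition 1 in $S$. ∎

### 4.5. *Convex null cones: two dimensions*

The remaining case rests on a planar calculation. We state it in a form that can also be used in higher dimensions.

**Lemma 4.** *Write $\mathbb R^d=\Pi\oplus W$, where $\Pi$ is a plane. Let $C_0$ be the ray or the line generated by a nonzero $a\in\Pi$. Let $C_1=(Q+W)\cup B$, where $Q\subset\Pi$ is a finite union of rays and closed sectors, and $B$ is a finite union of rays that is absent if $d=2$. If the pair is rational, then the boundary of $Q$ in $\Pi$ lies in $\mathbb Ra$.*

*Proof.* Use inner products for which $W\perp\Pi$. We compute $\psi'(0)$, which depends continuously on the inner product by Section 4.1.

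The variable $|Z|^2-T$ is the squared length of the projection of $Z$ on $C_0$, plus $\operatorname{dist}^2(Z,C_1)$. For $x\le1$, each ray of $B$ changes $\psi(x)$ by at most $x^{d-1}$, the transform of the squared distance to a line. Since $B$ is absent when $d=2$,

$$\psi(x)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{1+(x^{-2}-1)h(\theta)}+O(x^2),\qquad x\to0.$$

Here $h=\operatorname{dist}^2(\cdot,C_0^\circ)+\operatorname{dist}^2(\cdot,Q)$ on the unit circle of $\Pi$.

The zero set of $h$ consists of finitely many arcs and points. Call a way of leaving it along the circle an *exit*, so that each arc or isolated point has two exits. At a small angle $\theta$ beyond an exit, $h=\kappa\sin^2\theta$. We have $\kappa=2$ if the exit leaves both $C_0^\circ$ and $Q$, and $\kappa=1$ otherwise. The exit contributes $x/(4\sqrt\kappa)+o(x)$ to $\psi(x)-\psi(0)$. If there are $n_\kappa$ exits of each kind, then

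$$\psi'(0)=\tfrac14\left(n_1+n_2/\sqrt2\right).$$

A continuous function with countably many values on a connected set is constant. Since $\sqrt2$ is irrational, both $n_1$ and $n_2$ are constant. When $a^\perp$ contains no boundary ray of $Q$, we have $n_2=0$. So $n_2=0$ for all the inner products considered.

Suppose $Q$ has a boundary ray $p$ not parallel to $a$, and choose the inner product with $a\perp p$. On at least one side of $p$, the nearby directions are outside $Q$. If $C_0$ is a line, or if this happens on the side toward $a$, then $n_2>0$, a contradiction.

Thus $C_0$ is a ray, and every boundary ray not parallel to $a$ has $Q$ on the side toward $a$ and a gap on the other side. With $a\perp p$, the direction $p$ is an isolated zero of $h$ and has two exits. Now tilt the inner product slightly, so that $\langle a,p\rangle>0$. These two exits disappear.

The number of exits near $-p$ is unchanged. Both before and after the tilt it is $0$, $1$ or $2$, according as $-p$ is outside $Q$, interior to $Q$, or a boundary ray. The other exits are also unchanged. So $n_1$ falls by $2$, again a contradiction. ∎

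### 4.6. *Convex null cones: the general case*

**Proposition 3.** *Suppose $(C_0,C_1)$ is rational, $C_0$ is convex and $C_1$ is semialgebraic. Then $C_0=C_1$ or the pair is of Type 1.*

*Proof.* We use induction on $d$, and may assume that $C_1$ spans $\mathbb R^d$. Let $S$ be the span of $C_0$. Corollary 1 settles the case $S=\{0\}$, and Proposition 1 settles the case $S=\mathbb R^d$. So assume $1\le\dim S<d$.

If $d=2$, Lemma 4 shows that $C_1$ is the whole plane or a half-plane bounded by $S$. Both give Type 1.

Now let $d\ge3$. By Lemma 3 and induction, every regular projection, and every section from a dense set of hyperplanes, gives either equal cones or a pair of Type 1. In particular, these projections and sections of $C_1$ are convex.

We use standard facts about semialgebraic sets (Bochnak *and others*, 1998). Such a set has finitely many components, the points near which it is a smooth manifold are dense in it, and projection does not increase its dimension.

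*STEP 1: $C_1$ is a convex cone together with finitely many rays.* Write $C_1=D\cup B$. Here $B$ consists of the rays through the isolated points of $C_1$ on the unit sphere, and $D$ is the cone formed by the remaining rays. A regular projection of $C_1$ is convex and spans a hyperplane, so $\dim D\ge d-1$. At a nonzero smooth point $p$ of $D$, the tangent space $\mathcal T_p$ contains $p$ and has dimension at least $2$.

Suppose two smooth points $p,q$ of $D$ span a plane that contains neither $\mathcal T_p$ nor $\mathcal T_q$. Some hyperplane through $p$ and $q$ then contains neither tangent space. All nearby hyperplanes meet $C_1$ near $p$ and near $q$. Since a dense set of sections is convex and $C_1$ is closed,
$$[p,q]\subset C_1. \tag{9}$$

If $\dim D=d$, then for each smooth $q$, (9) applies to a dense set of $p\in\operatorname{int}C_1$. By closure, $\operatorname{int}C_1+D\subset C_1$. The left side is open, so it lies in $\operatorname{int}C_1$. It follows that $D$ is the closure of $\operatorname{int}C_1$ and is convex.

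If $\dim D=d-1$, choose a smooth point $p$ with $\dim\mathcal T_p=d-1$. Suppose some smooth point $q$ of $D$ is outside $\mathcal T_p$. If $\dim\mathcal T_q=2$, then $D$ is not contained in $\mathcal T_q$ near $p$, since that would give $\mathcal T_p=\mathcal T_q\ni q$. Moving $p$ slightly, we can therefore arrange that $\mathcal T_q\ne\operatorname{span}(p,q)$ while still $q\notin\mathcal T_p$. Now (9) applies and gives $q\in\mathcal T_p$, a contradiction.

Hence $D$ lies in the hyperplane $\mathcal T_p$. Project onto it along a regular vector. The image $D\cup PB$ is convex and spans a space of dimension at least $2$. It is therefore the closure of its relative interior, and so equals $D$. Thus $D$ is convex in this case too.

*STEP 2: separation by projection.* Suppose $D$ is not the whole space, a half-space or a hyperplane. We show that for each $q\notin D$ there is a regular projection with $Pq\notin PC_1$.

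The linear functionals that are nonnegative on $D$ form a convex cone. Choose $\xi$ in its relative interior with $\xi(q)<0$. Then $D\cap\ker\xi$ is the largest subspace contained in $D$, and by our assumption it differs from $\ker\xi$. Any $v\in\ker\xi$ outside this subspace satisfies
$$\pm v\notin D,\qquad q\notin D+\mathbb Rv.$$
These conditions together define an open set of $v$, so we may take $v$ regular. The cone $PC_1=PD\cup PB$ is convex and spans $H$. As in Step 1, it equals the closed cone $PD$, which proves the claim.

In particular, if $B$ is present, then $D$ is a half-space or a hyperplane.

*STEP 3: $S\subset D$.* First let $\dim S\ge2$, so that $C_0\subset D$. The claim is immediate if $D$ is a hyperplane. Otherwise $D$ has interior points, by Step 2 and because $C_1$ spans $\mathbb R^d$.

Take a nonzero $a$ in the relative interior of $C_0$, and take $b\in\operatorname{int}D\setminus S$. Some hyperplane contains $a$ and $b$ but not $S$. Every nearby hyperplane contains a point $a'\in C_0$ near $a$, and a point of $C_1\setminus S$. For a dense set of these hyperplanes the section is of Type 1, so $-a'\in C_1$. Taking limits gives $-C_0\subset C_1$. Since $-C_0$ has no isolated rays, it lies in $D$. Hence $S\subset D$.

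Next let $\dim S=1$, with $0\ne a\in C_0$. There is nothing to prove if $D=\mathbb R^d$.

If $D$ is a hyperplane or a half-space, let $L$ be its boundary hyperplane. Suppose $a\notin L$. Write $L=\mathbb Rp\oplus W$ and $\Pi=\operatorname{span}(a,p)$. Then $D=Q+W$, where $p$ lies on the boundary of $Q$. This contradicts Lemma 4, so $S\subset L\subset D$.

In all other cases $C_1=D$ by Step 2. Every regular projection then gives a pair of Type 1, since the projected cones have different dimensions. Thus $P(-a)\in PC_1$ for all regular projections, and Step 2 gives $-a\in D$.

*STEP 4: $B$ is absent.* Suppose not. Then $D$ is a hyperplane $L$ or a half-space bounded by $L$, and $C_0\subset L$. The pair $(C_0,D)$ gives a mixture by (3). Let $g^*$ be its function on the sphere.

For a fixed $b\ne0$ the map $I\mapsto Ib$ is open, and the boundary of a convex cone is nowhere dense. We can therefore choose $I$ so that no ray of $B$ lies on the boundary of $C_0^\circ$. Let $r$ of these rays lie in its interior. For such a ray $b$, let $g_b$ be the function associated with the pair $(\{0\},b)$. Its distribution is the same for every ray, and $\Pr(g_b>0)=\frac12$.

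Near $D\cap C_0^\circ$ we have $g=g^*$, and near each of the $r$ rays we have $g=g_b$. Elsewhere $g$ is bounded away from $1$. Lemma 1 therefore gives
$$\operatorname{law}(g)=\operatorname{law}(g^*)+r\{\operatorname{law}(g_b)-\delta_0\},$$
and in particular $\Pr(g>0)=\Pr(g^*>0)+r/2$.

If $r\ge1$, then $C_0^\circ$ has interior points, so $C_0$ contains no line. The event $g^*=0$ requires the projection of $Z$ on $L$ to fall in $C_0$. Since $\dim L\ge2$, this has probability less than $\frac12$. We would then have $\Pr(g>0)>1$.

So $r=0$, and $g$ and $g^*$ have the same distribution. But $g\ge g^*$, with strict inequality on $B$. This contradiction shows that $C_1=D$, and the pair is of Type 1. ∎

Propositions 2 and 3 prove necessity in Theorem 1. Its last assertion holds because Propositions 1 and 2 and Corollary 1 apply to arbitrary cones.

## 5. Applications

### 5.1. *Limits that do not depend on the information*

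*Proof of Theorem 2.* If $\phi$ does not depend on $I$, then the limit pair in the proof of Lemma 3(a) has this same transform for every inner product. By (6), the projected pair also has a transform that does not depend on $I$. Induction on $d$ shows that $\phi$ is a product of factors $x$ and $(1+x)/2$. So $T$ is a mixture, and Theorem 1 applies.

By (4), a pair of Type 2 can be replaced by the pair $(K,S)$, which is of Type 1. For Type 1, the two terms of (3) depend on inner products on $S$ and on $\mathbb R^d/S$, and these can be chosen independently. Each term must therefore have a distribution free of its inner product.

Consider a convex cone that is neither a subspace nor a half-space of its span. It is properly contained in a half-space of its span, so its mean squared distance from $Z$ exceeds that of a half-space. Contracting along a relative interior point, as in Lemma 3(a), makes it converge to a half-space of its span. The mean squared distance therefore depends on the inner product.

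It follows that $C_0$ and $K_1$ in (3) are each a subspace or a half-space of a subspace. Hence $\phi(x)=x^m\{(1+x)/2\}^r$, where $r\le2$ counts the half-spaces. A pair of Type 2 has $r=1$, so $r=2$ occurs only in the case stated. ∎

The binomial mixture on $0,1,\dots,k$ degrees of freedom has transform $\{(1+x)/2\}^k$. For $k\ge3$, no semialgebraic constraints produce it regardless of the information. For $k=2$, this is impossible when the null cone is a point or a linear space.

### 5.2. *Complete pleiotropy*

We use the tube formula of Weyl (1939), with the Gauss–Bonnet identity, in the form given by Kuriki and Takemura (2001). Let $M$ be a compact smooth submanifold of the unit sphere, without boundary and of dimension $n-1<d-1$. Let $g$ be the function for the test of $\{0\}$ against the cone over $M$. There are constants $\omega_j$, for $j=n,n-2,\dots$ with $j\ge1$, such that for $t$ near $1$,

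$$\Pr(g>t)=\sum_j\omega_j\Pr\{\operatorname{Beta}(j/2,(d-j)/2)>t\}. \tag{10}$$

If $n$ is odd, then $\sum_j\omega_j=\chi(M)/2$, where $\chi$ is the Euler characteristic.

*Proof of Theorem 3.* Let $M$ be the set of unit vectors of $C_1$, and suppose $T$ is a mixture at some $I$. The beta distribution in (10) is that of $g$ for a subspace of dimension $j$, and has transform $x^j$. Put $\omega_0=1-\sum_j\omega_j$. Lemma 1 shows that the distribution of $T$ is
$$\omega_0\chi_0^2+\sum_j\omega_j\chi_j^2 .$$

We have $\omega_0=\Pr(Z\in C_1^\circ)$. This is positive because $M$ is compact and lies in an open hemisphere. It is less than $\frac12$ because $M$ contains two linearly independent vectors.

If $n$ is odd, then $\omega_0=1-\chi(M)/2$ is an integer multiple of $\frac12$, a contradiction.

If $n$ is even, there is no $\chi_1^2$ component, so $\Pr(0<T\le t^2)=O(t^2)$ as $t\to0$. However, $\sqrt T$ is a 1-Lipschitz function of $Z$ that vanishes exactly on $C_1^\circ$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality gives
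$$\Pr(0<T\le t^2)\ge\Phi\{\Phi^{-1}(\omega_0)+t\}-\omega_0,$$
which is of order $t$. This is again a contradiction.

Under complete pleiotropy, $M$ is the image of the projective space of dimension $k-1$ under the smooth embedding $a\mapsto aa^{\mathsf T}/|aa^{\mathsf T}|$. It lies in the open half-space of matrices with positive trace, so the hypotheses hold for every $k\ge2$. ∎

### 5.3. *Other linkage hypotheses*

Table 1 collects the consequences for tests of $A=0$, with $E$ positive definite. In the last row, $G$ contributes a convex cone that is not a subspace to both hypotheses. The null cone is then convex, but its span is not contained in the alternative cone, so Proposition 3 applies.

Table 1. Whether the limit (1) is a mixture of chi-square distributions.

| Alternative for $A$ | True $G$ | Mixture limit |
|---|---|---|
| Nonnegative, $k=1$ | Nonsingular | For every $I$, with fixed weights |
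| Positive semidefinite, $k\ge2$ | Nonsingular | For every $I$, with weights depending on $I$ |
| Positive semidefinite of rank at most $1$, $k\ge2$ | Nonsingular | For no $I$ |
| Positive semidefinite of rank at most $r$, $1<r<k$ | Nonsingular | Not for every $I$ |
| Any of the above | Singular | Not for every $I$ |

## 6. Discussion

The failure reported by Han and Chang is an instance of a general fact. Apart from Type 2, whose statistic reduces to that of a convex problem, the classical sufficient condition for a mixture is also necessary. Nonconvex alternatives, singular null hypotheses and nuisance parameters on the boundary are all covered by the same classification. For the pleiotropic test itself, Theorem 3 shows that no correction of the weights gives the exact limit, whatever the pedigree structure or heritabilities. Significance must be assessed in another way, for example by simulating (1) as Han and Chang proposed.

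Our results have two limitations. First, Proposition 3 assumes that the alternative cone is semialgebraic, and we have not proved it for arbitrary closed cones. Second, Theorem 1 concerns all information matrices. A particular model reaches only some of them, and Section 3.2 shows that these can give a mixture even for a pair of neither type. For a point null hypothesis and a general nonconvex alternative, we do not know whether the matrices that give a mixture can fill an open set.
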